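# The Minimax Rate of Pairwise Estimators for Gradients of Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walder et al. (2019) introduced pairwise stochastic gradient estimators. They showed that these have variance of order $1/n$, with a constant that can improve on the log-derivative trick. We determine the best rate that any pairwise estimator can achieve. Suppose the integrand has smoothness $r$ in dimension $d$, and that its derivatives up to order $\ell$ are observed. Under a tail condition, the minimax mean squared error is of order $n^{-1-2r/(2r+(d-2t)_+)}$ with $t=\min(r,2\ell)$, times $\log n$ in an explicit list of critical cases. Each observed derivative thus counts twice. With gradients and $r\ge2$, the rate is $n^{-2}$ for $d\le3$ and $n^{-2}\log n$ for $d=4$. The upper bound is attained by an explicit unbiased estimator, and the lower bound covers biased and nonlinear ones. We also treat Gaussian, logistic and compactly supported densities.

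## 1 Introduction

Variational inference and policy gradient methods both require estimates of
$$\nabla_\theta\,\mathbb E_{x\sim p(\cdot|\theta)}[f(x)]\tag{1}$$
from independent samples $x_1,\dots,x_n\sim p(\cdot|\theta)$ in $\mathbb R^d$; see Mohamed et al. (2020). We treat one coordinate of $\theta$ at a time and write $p=p(\cdot|\theta)$, $q=\partial_\theta p$ and $s=q/p$. When differentiation and integration commute, (1) equals
$$\mu(f)=\int f(x)q(x)\,dx,$$
which we take as our target. The functions $p$ and $q$ are known, while $f$ is observed only at the samples.

The **log-derivative trick** (Williams, 1992) uses $L_n=\frac1n\sum_if(x_i)s(x_i)$. The **reparameterisation trick** (Kingma and Welling, 2014) is a sample mean involving $\nabla f$. The **pairwise estimators** of Walder et al. (2019) are instead averages of the form
$$U_n[h]=\frac1{n(n-1)}\sum_{i\ne j}h(x_i,x_j).$$
Given $G$ with $\mathbb E_zG(x,z)=f(x)$, they set $M_n(G)=U_n[G(x,z)s(x)]$. Their main theorem states that
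$$\mathbb V[M_n(G)]=\frac{\mathbb V[fs+b]}{n}+O(n^{-2}),\qquad b(z)=\mathbb E_x[G(x,z)s(x)].\tag{2}$$
They also show that the best mixture with $L_n$ multiplies the leading term of $\mathbb V[L_n]$ by a constant $1-\rho^2$.

We show that pairwise interactions improve the rate itself, and we find the optimal rate. Table 1 gives some cases.

| observed | smoothness | dimension | minimax mean squared error |
|---|---|---|---|
| $f$ | $r>0$ | any | $n^{-1-2r/(2r+d)}$ |
| $f,\nabla f$ | $r=1$ | $d=1$ | $n^{-2}$ |
| | | $d=2$ | $n^{-2}\log n$ |
| | | $d\ge3$ | $n^{-1-2/d}$ |
| $f,\nabla f$ | $r\ge2$ | $d\le3$ | $n^{-2}$ |
| | | $d=4$ | $n^{-2}\log n$ |
| | | $d\ge5$ | $n^{-1-2r/(2r+d-4)}$ |

*Table 1: Special cases of Theorem 3.1.*

Rates faster than $1/n$ are known for estimators that are not pairwise. Among all algorithms, the optimal mean squared error for integration is $n^{-1-2r/d}$ (Bakhvalov, 1959). Krieg, Novak and Sonnleitner (2022) attain the corresponding error from independent samples by moving least squares. Leluc et al. (2025) do so by nearest neighbours for Hölder smoothness $r\le1$. Oates, Girolami and Chopin (2017) fit a kernel control variate, and Hawat et al. (2023) reduce variance by moving the points under pairwise Coulomb forces. Our result says exactly when a sum over pairs of independent samples reaches Bakhvalov's rate, and what is lost otherwise.

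The closest construction is that of Delyon and Portier (2016), who divide by a kernel density estimate. Their estimator is not pairwise and does not use $p$. For $d\le2r$ and sufficiently smooth $p$, however, its rate in probability is the first row of Table 1, and our estimator for $\ell=0$ is essentially its linearisation. To our knowledge the lower bounds for pairwise estimators, and the exponent $\min(r,2\ell)$, are new.

**Paper Organisation.** Section 2 removes the leading term of (2) in a simple special case. Section 3 states the general results. Section 4 constructs the optimal estimator, and Section 5 proves the lower bound. Section 6 treats the cube, Section 7 gives examples, and Section 8 concludes.

## 2 A Special Case: The Recentred Estimator

Inside expectations, $x$ and $z$ are independent draws from $p$. Symmetrising $h$ does not change $U_n[h]$. A symmetric, square-integrable $h$ has the orthogonal decomposition $h=\mathbb Eh+h_1(x)+h_1(z)+h_2(x,z)$ with $h_1=\mathbb E_zh-\mathbb Eh$, and (Hoeffding, 1948)
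$$\mathbb V\big[U_n[h]\big]=\frac{\mathbb E(2h_1)^2}{n}+\frac{2\,\mathbb Eh_2^2}{n(n-1)}.\tag{3}$$
For a non-symmetric $h$, the function $2h_1(x)$ equals $\mathbb E_z[h(x,z)+h(z,x)]$ up to a constant. We always have $\mathbb Eh_2^2\le\mathbb Eh^2$, and adding a function of one variable to $h$ leaves $h_2$ unchanged.

**Lemma 2.1.** (Recentring.) *Suppose $\mathbb E[G(x,z)^2s(x)^2]<\infty$, and let $S_n=L_n+\frac1n\sum_ib(x_i)-M_n(G)$. Then $S_n$ is unbiased, and $\mathbb V[S_n]=v/(n(n-1))$ for a constant $v\le2\mathbb E[G^2s^2]$. Moreover, for every real $\alpha$,*
$$\mathbb V[\alpha M_n(G)+(1-\alpha)L_n]=\frac{\mathbb V[fs+\alpha b]}n+\alpha^2\,\mathbb V[S_n].$$

*Proof.* (Of Lemma 2.1.) The kernel $f(x)s(x)+b(z)-G(x,z)s(x)$ has conditional mean $\mu(f)$ given either variable. Its component $h_2$ is minus that of $Gs$. Both formulas follow from (3). ∎

This direct consequence of Hoeffding's formula needs a square-integrable $G$, which is a strong requirement. The multivariate representations of Walder et al. use mixed derivatives up to order $d$. Their univariate fundamental trick, $G=f'(z)\operatorname{sign}(x-z)/(2p(z))$, already has infinite second moment for $f(x)=x$ and Gaussian $p$. We next ask what is possible with a given number of derivatives.

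## 3 The General Case: Minimax Rates for Pairwise Estimators

Fix an integer $\ell\ge0$ and a real $r>0$ with $r\ge\ell$, and put $\bar r=\lceil r\rceil$. Fix $\chi\in C_c^\infty((-1,1)^d)$ whose translates $\chi_m=\chi(\cdot-m)$, $m\in\mathbb Z^d$, satisfy $\sum_m\chi_m^2=1$. Our class of integrands is the uniformly local Sobolev ball
$$\mathcal F=\Big\{f\in C^\ell(\mathbb R^d):\ \sup_m\|\chi_mf\|_{H^r}\le1\Big\}.$$
It contains a ball of $C^{\bar r}$, so $f$ need not decay at infinity. Let $Q_m=m+[-2,2]^d$, and let $p_m$ and $\bar p_m$ be the essential infimum and supremum of $p$ on $Q_m$. Note that $\sum_mp_m\le1$. The *$\ell$-jet* of $f$ at $x$ is $Jf(x)=(\partial^\alpha f(x))_{|\alpha|\le\ell}$.

**Definition 3.1.** (Pairwise estimator and minimax risk.) A *pairwise estimator* is a statistic $U_n[h_f]$ with
$$h_f(x,z)=H\big(x,Jf(x),z,Jf(z)\big),$$
where $H$ is any Borel function such that $\mathbb Eh_f^2<\infty$ for all $f\in\mathcal F$. The function $H$ may depend on $n$, $p$ and $q$. We set
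$$\mathcal R_n=\inf_H\sup_{f\in\mathcal F}\mathbb E\big(U_n[h_f]-\mu(f)\big)^2 .$$

The estimators in Section 2 and their mixtures have this form. Using a different $H$ for each pair would not help, since averaging over permutations of the sample cannot increase the risk. Kunisky (2024) studies a similar restriction, low coordinate degree, in hypothesis testing.

**Definition 3.2.** (Rate function.) Put
$$t=\min(r,2\ell),\qquad \kappa=1+\frac{2r}{2r+(d-2t)_+}\in(1,2].$$
The triple $(d,r,\ell)$ is *critical* if $d=4\ell\le2r$, or if it is $(2,1,1)$ or $(4,2,2)$. In all these cases $d=2t$. For $N\ge1$ let
$$\varepsilon(N)=\begin{cases}N^{-2}(1+\log N)&\text{in the critical cases,}\\ N^{-\kappa}&\text{otherwise,}\end{cases}$$
and for $N<1$ let $\varepsilon(N)=1/N$. We use the convention $0\cdot\infty=0$.

**Theorem 3.1.** (Minimax rate.) *Let $p$ be bounded, let $q\in C^{\bar r}$ be non-zero, and suppose that*
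$$\sum_m\|\chi_mq\|_{C^{\bar r}}^2\;p_m^{-\kappa}<\infty.\tag{4}$$
*Then, as $n\to\infty$,*
$$\boxed{\ \mathcal R_n\asymp\varepsilon(n).\ }$$
*The rate is attained by an estimator that is unbiased and linear in $f$.*

Comparing exponents gives the following.

**Corollary 3.1.1.** (When pairs suffice.) *Under these assumptions, $\mathcal R_n\asymp n^{-1-2r/d}$ if and only if $r\le2\ell$, $2r\le d$, and $(d,r,\ell)$ is not critical.*

Theorem 3.1 follows from two bounds that do not require (4). In both, the cell $Q_m$ contributes according to the expected number of samples in it.

**Theorem 3.2.** (Upper bound.) *Let $f,q\in C^\ell$, $F_m=\chi_m^2fq$ and $n\ge2$. Whenever the sum below is finite, the estimator $T_n$ of (10) is unbiased and*
$$\mathbb V[T_n]\le C\sum_m\|F_m\|_{H^r}^2\,\varepsilon(np_m),$$
*where $C$ depends only on $d$, $r$ and $\ell$.*

**Theorem 3.3.** (Lower bound.) *Let $p\le A$, and let $\mathcal S\subset\mathbb Z^d$ be finite. For $m\in\mathcal S$ let $\psi_m$ be supported in $m+[-1,1]^d$, with*
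$$\|\psi_m\|_{C^{\bar r}}\le1,\qquad\|\psi_mq\|_\infty\le A\,\mu(\psi_m).$$
*There are $c,N_0>0$, depending only on $d,r,\ell,\chi$ and $A$, such that*
$$\mathcal R_n\ge c\sum_{m\in\mathcal S:\ n\bar p_m\ge N_0}\mu(\psi_m)^2\,\varepsilon(n\bar p_m).$$
*For integer $r$, the same holds with $\mathcal F$ replaced by the unit ball of $C^r$.*

*Proof.* (Of Theorem 3.1.) The Leibniz rule and interpolation give $\|F_m\|_{H^r}\le C\|\chi_mq\|_{C^{\bar r}}$ for $f\in\mathcal F$. Since $p_m\le1$ and $\kappa\ge1$, we have $\varepsilon(np_m)\le\varepsilon(n)p_m^{-\kappa}$. Theorem 3.2 and (4) now give the upper bound.

For the lower bound, choose one $m$ with $\chi_mq\ne0$. Then $\bar p_m\ge p_m>0$ by (4). Apply Theorem 3.3 with $\psi_m$ a small positive multiple of $\chi_m^2q$. ∎

## 4 Symmetrised Trick Estimator

Given a compactly supported $F$, we seek a symmetric kernel with small $L^2$ norm whose marginal is close to $F$. Its singular part will multiply an expression in the two jets that vanishes to order $2\ell$ on the diagonal when $F$ is smooth.

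The ingredients are classical. For $\ell=1$ the cancellation is the symmetrisation used for vortex interactions by Schochet (1995). For general $\ell$ it comes from Padé approximation. The integral over scales is a form of the reproducing formula of Calderón (1964).

### 4.1 A two-point integral representation

Choose an even $k\in C_c^\infty(\{\frac12<|y|<1\})$ with $\int k=1$ and $\int y^\alpha k(y)\,dy=0$ for $1\le|\alpha|\le\bar r$. A bump function times a suitable polynomial has these properties. Write $k_\rho=\rho^{-d}k(\cdot/\rho)$, and similarly for other kernels.

Let $\ell\ge1$. For $1\le j\le\ell$ define
$$\beta_j\propto\frac{(2\ell-1-j)!}{(j-1)!\,(\ell-j)!},\qquad\text{normalised by}\quad\sum_j\beta_j(j-1)!=1 .$$
With derivatives acting on $F$ only, put
$$DF(x,z)=\sum_{j=1}^\ell\beta_j\Big[\big((z-x)\cdot\nabla\big)^jF(x)+\big((x-z)\cdot\nabla\big)^jF(z)\Big],$$
$$K_{a,b}=\int_a^bk_\rho\,\frac{d\rho}\rho,\qquad\varphi=\sum_{j=1}^\ell\beta_j(j-1)!\sum_{i<j}\frac{(-1)^i}{i!}\,\partial_\rho^ik_\rho\Big|_{\rho=1}.$$
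For $\ell=1$ these reduce to $DF=(z-x)\cdot(\nabla F(x)-\nabla F(z))$ and $\varphi=k$. For $\ell=0$ we also set $\varphi=k$.

The function $\varphi$ is even, is supported in the unit ball, and has the same moments as $k$ up to order $\bar r$. Hence $|1-\hat\varphi(\omega)|\le C|\omega|^r$, and so
$$\|F-\varphi_a*F\|_{L^2}\le Ca^r\|F\|_{H^r}.\tag{5}$$

**Lemma 4.1.** (Marginal and norm.) *Let $\ell\ge1$ and $0<a\le b\le1$, and let $F\in C^\ell\cap H^r$ have compact support. Then*
$$\int K_{a,b}(z-x)DF(x,z)\,dz=(\varphi_a*F-\varphi_b*F)(x),\tag{6}$$
$$\iint|K_{a,b}(z-x)DF(x,z)|^2\,dx\,dz\le C\|F\|_{H^r}^2\int_{a/2}^b\rho^{2t-d-1}d\rho.\tag{7}$$
*If $d=2t$ and $\ell<t<2\ell$, the last integral may be replaced by $1$.*

*Proof.* (Of Lemma 4.1.) For fixed $y$, the map $F\mapsto DF(\cdot,\cdot+y)$ is a Fourier multiplier with symbol $\delta(i\omega\cdot y)$, where
$$\delta(u)=u\big(P(u)-P(-u)e^u\big),\qquad P(u)=\sum_j\beta_ju^{j-1}.$$
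The ratio $P(u)/P(-u)$ is the diagonal Padé approximant of degree $\ell-1$ to $e^u$, so $P(u)-P(-u)e^u=O(u^{2\ell-1})$ (Baker and Graves-Morris, 1996). For real $v$, since $\ell\le t\le2\ell$, it follows that
$$|\delta(iv)|\le C\min(|v|^{2\ell},|v|^\ell)\le C|v|^t.\tag{8}$$

Put $g(\rho)=\hat k(\rho\omega)$. By the vanishing moments of $k$,
$$\int k_\rho(y)\,\delta(i\omega\cdot y)\,dy=\sum_j\beta_j(-\rho)^jg^{(j)}(\rho).$$
On the other hand,
$$\hat\varphi(\rho\omega)=\sum_j\beta_j(j-1)!\sum_{i<j}\frac{(-\rho)^ig^{(i)}(\rho)}{i!}.$$
The derivative of the inner sum telescopes to $(-\rho)^{j-1}g^{(j)}(\rho)/(j-1)!$. The previous integral therefore equals $-\rho\,\partial_\rho\hat\varphi(\rho\omega)$, and integrating against $d\rho/\rho$ gives (6).

The kernel $K_{a,b}(y)$ is bounded by $C|y|^{-d}$ and is supported in $a/2\le|y|\le b$. By Plancherel's theorem in $x$, the left side of (7) is at most
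$$C\int|\hat F(\omega)|^2\int_{a/2}^b\rho^{-d-1}\min\big((\rho|\omega|)^{4\ell},(\rho|\omega|)^{2\ell}\big)\,d\rho\,d\omega.$$
This gives (7), by (8) and $t\le r$. If $2\ell<d=2t<4\ell$, the inner integral converges over all of $(0,\infty)$, where it equals $C|\omega|^{2t}$. ∎

### 4.2 The estimator

If $r=\ell=d/2\ge3$, we perform the construction with $\ell-1$ in place of $\ell$. This leaves $t$ unchanged. After this step, every non-critical case with $d=2t$ has $\ell<t<2\ell$.

For $0<a\le1$ define the symmetric kernel
$$W_aF(x,z)=\frac12\begin{cases}\varphi_a(z-x)\big(F(x)+F(z)\big),&\ell=0,\\[2pt] \varphi(z-x)\big(F(x)+F(z)\big)+K_{a,1}(z-x)DF(x,z),&\ell\ge1.\end{cases}$$
By Lemma 4.1, or directly when $\ell=0$,
$$\int W_aF(\cdot,z)\,dz=\frac{F+\varphi_a*F}2,\qquad\|W_aF\|_{L^2}^2\le Ca^{-(d-2t)_+}\|F\|_{H^r}^2.\tag{9}$$
In the critical cases the norm bound has an extra factor $\log(2/a)$.

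Let $\mathcal M=\{m:np_m\ge1\}$, which is a finite set, and let $a_m=(np_m)^{-1/(2r+(d-2t)_+)}$. We define
$$\boxed{\ T_n=L_n+\sum_{m\in\mathcal M}\left(\frac1n\sum_{i=1}^n\frac{F_m(x_i)}{p(x_i)}-U_n\!\left[\frac{W_{a_m}F_m(x,z)}{p(x)p(z)}\right]\right).\ }\tag{10}$$
The jet of $F_m$ is determined by the jet of $f$ and the known function $q$, so $T_n$ is a pairwise estimator. Cells with $np_m<1$ are left to the log-derivative trick, which avoids dividing a pairwise term by a very small density.

*Proof.* (Of Theorem 3.2.) The assumption gives $\mathbb E(fs)^2\le C\sum_m\|F_m\|_{L^2}^2/p_m<\infty$ and $\mathbb EL_n=\mu(f)$. The kernel $W_{a_m}F_m$ is supported in $Q_m\times Q_m$ and has integral $\int F_m$ by (9). Each bracket in (10) therefore has mean zero.

By (9), the component $2h_1$ of $T_n$ is, up to a constant,
$$\frac1p\Big(\sum_{m\in\mathcal M}(F_m-\varphi_{a_m}*F_m)+\sum_{m\notin\mathcal M}F_m\Big).$$
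The $m$th term is supported in $Q_m$, and these cubes have bounded overlap. Thus (3) and (5) give
$$\mathbb V[T_n]\le C\sum_{m\in\mathcal M}\left(\frac{a_m^{2r}\|F_m\|_{H^r}^2}{np_m}+\frac{\|W_{a_m}F_m\|_{L^2}^2}{(np_m)^2}\right)+C\sum_{m\notin\mathcal M}\frac{\|F_m\|_{L^2}^2}{np_m}.$$
By (9) and the choice of $a_m$, each summand is at most $C\|F_m\|_{H^r}^2\varepsilon(np_m)$. ∎

## 5 Optimality

The proof of Theorem 3.3 first reduces an arbitrary pairwise estimator to a linear one. It then tests the linear estimator on a bump centred at one of its own two arguments. Symmetry makes the test function even about the midpoint of the pair, and this is where the exponent $2\ell$ arises. The three lemmas below are proved in Appendix A.

**Lemma 5.1.** (A dictionary at scale $a$.) *Let $\sigma=\bar r+d+1$. For $0<a\le1$ there is a countable family $\mathcal B_a$ of smooth functions with the following properties.*

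*(a) For $|\alpha|\le\bar r$, the series $\sum_{b\in\mathcal B_a}|\partial^\alpha b|$ converges locally uniformly and is at most $Ca^{r-|\alpha|}$.*

*(b) Every smooth $g$ supported in a ball of radius $a$ equals $\sum_bc_bb$, where $c$ is linear in $g$ and*
$$|c|_2\le Ca^{-r}\max_{|\alpha|\le\sigma}a^{|\alpha|}\|\partial^\alpha g\|_\infty.$$

Discard from $\mathcal S$ those $m$ with $n\bar p_m<N_0$. For each remaining $m$, put $N=n\bar p_m$ and choose a set of scales $\mathcal A$ and an exponent $\tau$ as follows.

- **Regime I**, $d>2t$: take $\mathcal A=\{N^{-1/(2r+d-2t)}\}$ and $\tau=t$.
- **Regime II**, $d\le2t$ and not critical: take $\mathcal A=\{a_0\}$ for a small constant $a_0$, and $\tau=r$.
- **Regime III**, critical: let $\mathcal A$ consist of the powers of $2$ in $[N^{-1/(4r)},N^{-1/(8r)}]$, and take $\tau=t=d/2$.

Constants $C$ below do not depend on $m$, $n$ or $a_0$. Let $a_*=\frac14\min\mathcal A$. Form a sequence $(b_{m,i})_i$ from the following functions, all multiplied by a small constant $c_0$:

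- the monomials $(u-m)^\alpha$ with $|\alpha|\le2\ell$;
- the members of $\mathcal B_a$ divided by $|\mathcal A|$, for each $a\in\mathcal A$;
- the members of $\mathcal B_{a_*}$.

Let $\|g\|_*$ be the infimum of $|c|_2$ over all representations $g=\sum_ic_ib_{m,i}$.

**Lemma 5.2.** (Linearisation.) *Let $c_0$ be small enough, and suppose a pairwise estimator has worst-case mean squared error $\mathcal E<\infty$. Then there are symmetric, square-integrable functions $e_m(x,z)$, with values in the square-summable sequences, such that the following hold.*

*(a) For almost every $(x,z)$, the linear functional*
$$\lambda_{x,z}(g)=\mu(\psi_mg)+\langle c,e_m(x,z)\rangle,\qquad g=\sum_ic_ib_{m,i},\quad|c|_2<\infty,$$
*depends only on the $\ell$-jets of $\psi_mg$ at $x$ and $z$.*

*(b) The numbers*
$$\varrho_m^2=|\mathbb Ee_m|_2^2+\frac1n\,\mathbb E|\mathbb E_ze_m|_2^2+\frac1{n^2}\,\mathbb E|e_m|_2^2$$
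*satisfy $\sum_m\varrho_m^2\le3\pi^2\mathcal E$.*

Fix an even $\Phi\in C_c^\infty(\{|u|<1\})$ that equals $1$ for $|u|\le\frac12$. For $a\in\mathcal A$ put
$$g_x=\Phi\Big(\frac{\cdot-x}a\Big),\qquad\Gamma_{x,z}=g_x+g_z-1 .$$

**Lemma 5.3.** (Even interpolation.) *Let $x,z\in Q_m$ with $a/2\le|x-z|<a$. There is a function $\tilde\Gamma$ with the same $\ell$-jets as $\Gamma_{x,z}$ at $x$ and $z$, such that*
$$\|\tilde\Gamma\|_*\le Ca^{-\tau},\qquad\sup_{Q_m}|\tilde\Gamma|\le Ca^{-d/2}.$$

*Proof.* (Of Theorem 3.3.) Fix $m$, drop it from the notation, and write $\mu=\mu(\psi)$. By Lemma 5.2(b), it suffices to prove that $\varrho^2\ge c\mu^2\varepsilon(N)$. The assumption on $\psi$ gives
$$|\mu(\psi g)|\le A\mu\int_Q|g|.$$
Fix $a\in\mathcal A$. Since $\lambda_{x,z}=\lambda_{z,x}$,
$$\mathbb E\lambda_{x,z}(1)=2\,\mathbb E\lambda_{x,z}(g_x)-\mathbb E\lambda_{x,z}(\Gamma_{x,z}).\tag{11}$$
These expectations exist because the coefficients of $g_x$ given by Lemma 5.1(b) are bounded and continuous in $x$. We estimate the three terms in turn.

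*The left side.* Since $\|1\|_*\le C$, we have $\mathbb E\lambda_{x,z}(1)\ge\mu-C\varrho$.

*The first term on the right.* If $x\notin Q$, then $\psi g_x=0$ and so $\lambda_{x,z}(g_x)=0$. Also $\|g_x\|_*\le C|\mathcal A|a^{-r}$ and $\mathbb P(x\in Q)\le C\bar p$. Integrating first in $z$, and then applying Cauchy–Schwarz in $x$, gives
$$|\mathbb E\lambda_{x,z}(g_x)|\le Ca^d\mu+C|\mathcal A|a^{-r}N^{1/2}\varrho.$$

*The second term on the right.* If $|x-z|\ge a$, then $\Gamma_{x,z}$ vanishes near both points. If $|x-z|<a$ and one point lies outside $Q$, then $\psi$ vanishes near both. In either case $\lambda_{x,z}(\Gamma_{x,z})=0$.

The remaining pairs have probability at most $C\bar p^2a^d$, and $\bar p\le A$. Among them, if $|x-z|<a/2$, then $\Gamma_{x,z}=1$ near both points, so
$$|\lambda_{x,z}(\Gamma_{x,z})|\le\mu+C|e(x,z)|_2 .$$
If $a/2\le|x-z|<a$, then Lemma 5.3 gives
$$|\lambda_{x,z}(\Gamma_{x,z})|\le Ca^{-d/2}\mu+Ca^{-\tau}|e(x,z)|_2 .$$

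Define
$$\eta_a^2=n^{-2}\,\mathbb E\big[|e(x,z)|_2^2\,\mathbb I(a/2\le|x-z|<a)\big].$$
These events are disjoint for different $a\in\mathcal A$, so $\sum_a\eta_a^2\le\varrho^2$. Applying Cauchy–Schwarz and collecting terms in (11), we obtain
$$\mu\le Ca^{d/2}\mu+C|\mathcal A|a^{-r}N^{1/2}\varrho+Ca^{d/2}N\varrho+Ca^{d/2-\tau}N\eta_a.\tag{12}$$
Choose $a_0$ small and $N_0$ large, so that the first term is at most $\mu/2$.

In Regime I we have $a^{-r}N^{1/2}=a^{d/2-t}N=N^{\kappa/2}$. Hence $\mu\le CN^{\kappa/2}\varrho$, as required.

In Regime II the scale $a_0$ is now fixed, so $\mu\le C'N\varrho$, as required.

In Regime III we may assume that $N^2\varrho^2\le\mu^2\log N$, since otherwise there is nothing to prove. The second and third terms of (12) then sum to at most
$$C\mu\Big(N^{-1/4}(\log N)^{3/2}+N^{-d/(16r)}(\log N)^{1/2}\Big),$$
which is at most $\mu/4$ for large $N_0$. Since $\tau=d/2$, it follows that $N\eta_a\ge c\mu$ for every $a\in\mathcal A$. Summing over the $|\mathcal A|\asymp\log N$ scales gives $\varrho^2\ge c\mu^2N^{-2}\log N$. ∎

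## 6 Compact Domain Extension

Walder et al. also consider densities on the cube. There $q$ need not vanish at the boundary, so Theorem 3.1 does not apply directly.

**Theorem 6.1.** (Minimax rate on the cube.) *Let $r$ be an integer. Let $p$ be a density on $[-1,1]^d$ lying between two positive constants, and let $q\in C^r([-1,1]^d)$ be non-zero. Take for $\mathcal F$ the unit ball of $C^r([-1,1]^d)$. If $d\ne2t$, then $\mathcal R_n\asymp\varepsilon(n)$. If $d=2t$, then for large $n$,*
$$c\,\varepsilon(n)\le\mathcal R_n\le C\varepsilon(n)(\log n)^d.$$
*The upper bounds are attained by unbiased estimators.*

*Proof.* (Of Theorem 6.1.) The lower bound is Theorem 3.3, with $\psi_0$ equal to $q$ times a small non-negative bump inside the cube.

For the upper bounds, substitute $x=\tanh u$ in each coordinate. This sends $f$ to $\tilde f=f\circ\tanh$. It sends $p$ and $q$ to functions $\tilde p$ and $\tilde q$ on $\mathbb R^d$ that include the Jacobian $\prod_j\operatorname{sech}^2u_j$. Jets transform by the chain rule. For the transformed problem,
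$$p_m\asymp\bar p_m\asymp e^{-2|m|_1},\qquad\|F_m\|_{H^r}\le Cp_m .$$
If $d>2t$, then $\sum_mp_m^{2-\kappa}<\infty$, and Theorem 3.2 gives the result. If $d=2t$, then $\kappa=2$, and Theorem 3.2 gives the stated bound because
$$\sum_mp_m^2\,\varepsilon(np_m)\le\varepsilon(n)\sum_m\min(1,np_m)\le C\varepsilon(n)(\log n)^d.\tag{13}$$

Now let $d<2t$, so that $\ell\ge1$. By (3), it suffices to find a kernel with mean $\mu(f)$, with $h_1=0$, and with second moment bounded uniformly over $\mathcal F$. We treat fine and coarse scales separately, splitting them at $b_m=e^{-|m|_\infty/(2d)}$.

*Fine scales.* By dominated convergence, (6) and (7) remain valid for $a=0$, with $\varphi_0*F=F$. Put
$$Z(u,v)=\sum_m\frac{K_{0,b_m}(v-u)DF_m(u,v)}{\tilde p(u)\tilde p(v)},\qquad B=\sum_m\frac{\varphi_{b_m}*F_m}{\tilde p}.$$
Then $Z$ is symmetric and $(\mathbb EZ^2)^{1/2}\le C\sum_mb_m^{t-d/2}<\infty$. Its conditional mean given either sample is $fs-B$ at that sample, and $\mathbb EZ=0$.

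*Coarse scales.* Let $\gamma(y,w)=\frac12(\operatorname{sign}(y-w)+w)$. For $g\in C^1[-1,1]$, integration by parts gives
$$g(y)=\int_{-1}^1\big[\tfrac12g(w)+\gamma(y,w)g'(w)\big]\,dw.\tag{14}$$
Given $m$, choose $i$ with $|m_i|=|m|_\infty$. For $z$ in the open cube and $y\in\mathbb R$, let $v$ have coordinates $v_i=y$ and $v_j=\operatorname{artanh}z_j$ for $j\ne i$. Define
$$V_m(u,z)=\frac{\int\varphi_{b_m}(u-v)\,(\chi_m^2\tilde q)(v)\big[\frac12f(z)+\gamma(\tanh y,z_i)\,\partial_if(z)\big]\,dy}{\tilde p(u)\,p(z)\prod_{j\ne i}(1-z_j^2)}.$$
Applying (14) in the coordinate $z_i$ shows that $\mathbb E_zV_m=(\varphi_{b_m}*F_m)/\tilde p$.

Put $\Pi=\prod_{j\ne i}e^{-2|m_j|}$. Then $|V_m|\le Cb_m^{-d}/\Pi$, and the support of $V_m$ has probability at most $Ce^{-2|m_i|}\Pi^2$. Hence $\mathbb EV_m^2\le Ce^{-|m|_\infty}$. The sum $V=\sum_mV_m$ therefore has bounded second moment, and $\mathbb E_zV=B$. The same bounds hold for the coefficients of $f(z)$ and $\nabla f(z)$. Thus $\mathbb E_uV(u,z)$ is a known linear function of $f(z)$ and $\nabla f(z)$.

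The kernel
$$f(x)s(x)-\tfrac12Z-V+\mathbb E_uV$$
is therefore pairwise and has mean $\mu(f)$. Up to a constant, its component $2h_1$ is $fs-(fs-B)-B=0$. ∎

## 7 Illustrative Examples

**Gaussian densities.** Let $p$ be a non-degenerate Gaussian, and let $\theta$ be a mean or covariance parameter. Then $q$ is a non-zero polynomial times $p$, so
$$\|\chi_mq\|_{C^{\bar r}}\le Cp(m)e^{C|m|},\qquad p_m\ge c\,p(m)e^{-C|m|}.$$
The series (4) therefore converges with any exponent $\kappa'<2$. If $d>2t$, then $\mathcal R_n\asymp n^{-\kappa}$ by Theorem 3.1. If $d\le2t$, then $\varepsilon(N)\le C_{\kappa'}N^{-\kappa'}$ for every $\kappa'\in[1,2)$, and Theorems 3.2 and 3.3 give $\mathcal R_n=n^{-2+o(1)}$.

**Logistic densities.** Let $p=\prod_j\frac12\operatorname{sech}^2x_j$, and let $\theta$ shift the first coordinate, so that $q=2p\tanh x_1$. If $d>2t$, then (4) holds. If $d\le2t$, then
$$\mathcal R_n\asymp\varepsilon(n)(\log n)^d .$$
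The upper bound follows as in (13). For the lower bound, apply Theorem 3.3 with $\psi_m$ a fixed small multiple of $\chi_m^2$, over those $m$ with $m_1\ge2$ and $|m|_1\le\frac14\log n$. For these cells, $\mu(\psi_m)\asymp\bar p_m\ge cn^{-1/2}$. Each cell contributes at least $c\,\varepsilon(n)$, and their number is of order $(\log n)^d$. So the tail condition in Theorem 3.1 cannot simply be dropped.

**The toy problem of Walder et al.** Here $f(x)=x$, $p=2/(\pi(1+x^2))$ on $[-1,1]$, $s=2x/(1+x^2)$ and $\mu(f)=1-2/\pi$. For the fundamental trick one finds $b(z)=(1-z^2)/2$, and
$$\mathbb E(Gs)^2=\frac\pi6,\qquad\mathbb E[G(x,z)s(x)G(z,x)s(z)]=0,\qquad\mathbb E(fs+b)^2=\frac{13}2-\frac{56}{3\pi}.$$
In Lemma 2.1 this gives $v=\frac\pi6-\frac92+\frac{32}{3\pi}+\frac8{\pi^2}$. Numerically,
$$\mathbb V[L_n]\approx\frac{0.0947}n,\qquad\mathbb V[M_n]\approx\frac{0.0300}n+\frac{0.2295}{n(n-1)},\qquad\mathbb V[S_n]\approx\frac{0.2295}{n(n-1)}.$$
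The first two formulas agree with their observation that the fundamental trick overtakes $L_n$ at $n=5$. By Theorem 6.1, the order $n^{-2}$ in the third is the best that a pairwise estimator can guarantee over a smoothness ball.

## 8 Conclusion

We have determined the minimax rate of pairwise gradient estimation under (4) for every dimension, smoothness and order of observed derivatives, including the logarithmic factors. Two smaller gaps remain outside that theorem. On the cube with $d=2t$, our bounds differ by $(\log n)^d$. For Gaussians with $d\le2t$, we identify only the exponent. Our constants also depend on the dimension. The corresponding problem for interactions among three or more samples is open.

## A Proofs of the Lemmas of Section 5

*Proof.* (Of Lemma 5.1.) Write $\operatorname{cas}=\cos+\sin$. The functions $2^{-d/2}\operatorname{cas}(\pi\nu\cdot v)$, $\nu\in\mathbb Z^d$, form an orthonormal basis of $L^2([-1,1]^d)$. Let $\mathcal B_a$ consist of
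$$a^r(1+|\nu|)^{-\sigma}\,\chi(u/a-j)\operatorname{cas}\big(\pi\nu\cdot(u/a-j)\big),\qquad j,\nu\in\mathbb Z^d.$$
Only boundedly many $j$ contribute at any point, and $\sum_\nu(1+|\nu|)^{\bar r-\sigma}<\infty$. This proves (a).

For (b), write $g=\sum_j\chi(u/a-j)\,[\chi(u/a-j)g]$, which has boundedly many non-zero terms. Expand each bracket in the basis above, in the variable $v=u/a-j$. Parseval's identity for the derivatives of order at most $\sigma$ gives the bound. ∎

*Proof.* (Of Lemma 5.2.) We use the cosine-squared prior and the integration by parts familiar from the van Trees inequality (Gill and Levit, 1995). We may take $h_f$ symmetric. Let the $\xi_{m,i}$ be independent with density $\varpi(y)=\cos^2(\pi y/2)$ on $[-1,1]$, and put
$$f_\xi=\sum_{m\in\mathcal S}\psi_m\sum_i\xi_{m,i}b_{m,i}.$$

*The prior is supported in $\mathcal F$.* By Lemma 5.1(a), $\psi_m$ times any combination of $\mathcal B_a$ with coefficients in $[-1,1]$ has $L^2$ norm $O(a^r)$ and $C^{\bar r}$ norm $O(a^{r-\bar r})$. Interpolation between $L^2$ and $H^{\bar r}$ bounds its $H^r$ norm by a constant. The weights of the families in each cell sum to $2$, there are boundedly many monomials, and the cells have bounded overlap. Hence $f_\xi\in\mathcal F$ for all $\xi$ once $c_0$ is small. For integer $r$, the same bounds put $f_\xi$ in the unit ball of $C^r$.

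*Part (b).* The scores $\zeta_{m,i}=-(\varpi'/\varpi)(\xi_{m,i})$ are independent, with $\mathbb E\zeta=0$, $\mathbb E\zeta^2=\pi^2$ and $\mathbb E[\xi\zeta]=1$. Define
$$e_{m,i}(x,z)=\mathbb E_\xi\big[(h_{f_\xi}(x,z)-\mu(f_\xi))\,\zeta_{m,i}\big].$$
By (3), every $f\in\mathcal F$ satisfies
$$(\mathbb Eh_f-\mu(f))^2\le\mathcal E,\qquad\mathbb E(\mathbb E_zh_f-\mu(f))^2\le n\mathcal E,\qquad\mathbb E(h_f-\mu(f))^2\le n^2\mathcal E.$$
Apply Bessel's inequality for the orthonormal system $(\zeta_{m,i}/\pi)$ to each of these three differences. Together with Fubini's theorem, this gives (b).

*Part (a).* Fix $m$, and fix a pair $(x,z)$ with $\mathbb E_\xi h_{f_\xi}(x,z)^2<\infty$. Almost every pair has this property. Since $\mathbb E_\xi[\mu(f_\xi)\zeta_{m,i}]=\mu(\psi_mb_{m,i})$, the expression defining $\lambda_{x,z}$ equals
$$\mathbb E_\xi\Big[h_{f_\xi}(x,z)\sum_ic_i\zeta_{m,i}\Big].\tag{15}$$
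We must show that (15) vanishes on the subspace of those $c$ for which $\psi_m\sum_ic_ib_{m,i}$ has zero $\ell$-jets at $x$ and $z$. This subspace is closed and has finite codimension, so its finitely supported elements are dense in it. Since (15) is continuous in $c$, we may assume that $c$ is finitely supported.

Condition on the coordinates of $\xi$ outside the support of $c$. Then (15) becomes the integral of $h_{f_\xi}(x,z)$ against minus the derivative, in the direction $c$, of a compactly supported $C^1$ density. The jets of $f_\xi$ at $x$ and $z$ are constant along lines in that direction, and hence so is $h_{f_\xi}(x,z)$. The integral along each such line is zero. ∎

*Proof.* (Of Lemma 5.3.) In Regime II, and in Regime I with $t=r$, we have $|\mathcal A|=1$ and $\tau=r$. There we take $\tilde\Gamma=\Gamma_{x,z}$ and use Lemma 5.1(b).

For the other cases, put $v=(u-\frac{x+z}2)/a$ and $w=(z-x)/(2a)$, so that $\frac14\le|w|<\frac12$. In the variable $v$, the function $\Gamma_{x,z}$ becomes the even function
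$$\Gamma_0(v)=\Phi(v+w)+\Phi(v-w)-1.$$
Let $L(v)=\frac12(1+v\cdot w/|w|^2)$, so that $L(w)=1$ and $L(-w)=0$. For $0\le j\le\ell$, let $Y_j$ be $L^{j+1}$ times the Taylor polynomial of degree $j$ of $\Gamma_0/L^{j+1}$ at $w$. Then $Y_j$ has the $j$-jet of $\Gamma_0$ at $w$, and zero $j$-jet at $-w$.

Since $\Gamma_0$ is even, the polynomial $P_j(v)=Y_j(v)+Y_j(-v)$ matches the $j$-jets of $\Gamma_0$ at both $w$ and $-w$. It is even and has degree at most $2j+1$, so its degree is at most $2j$. Its coefficients in $v$ are bounded, and so its coefficients in $u-m$ are $O(a^{-2j})$.

If $t=2\ell\le d/2$, take $\tilde\Gamma=P_\ell$. Both required bounds follow.

It remains to treat $r=\ell=d/2\in\{1,2\}$. Here $P_{\ell-1}$ has coefficients $O(a^{-\ell})$, because $2\ell-2\le\ell$. The Taylor polynomial of degree $\ell$ of $\Gamma_{x,z}-P_{\ell-1}$ at $x$ is homogeneous of degree $\ell$ in $u-x$, with coefficients $O(a^{-\ell})$. Multiply it by $\Phi((u-x)/a_*)$, do the same at $z$, and add both products to $P_{\ell-1}$ to obtain $\tilde\Gamma$.

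Since $a_*\le a/4$, each product vanishes near the other point, so $\tilde\Gamma$ has the required jets. Each product is bounded. By Lemma 5.1(b) at scale $a_*$, each has $\|\cdot\|_*$ norm at most $Ca_*^{-r}a_*^{\ell}a^{-\ell}=Ca^{-d/2}$. ∎
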